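# On Clique Coverings of Hypergraphs of Odd Uniformity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\vartheta(n,d,k)$ be the largest number of cliques needed to cover the edges of an $n$-vertex $k$-uniform hypergraph whose complement has maximum degree at most $d$. Rödl and Sales found the dependence on $d$ for $k=3$ and $k=4$. For odd $k\ge5$, their bounds leave the exponent of $d$ between $k/(k-1)$ and $k/2$.

We determine this exponent. For every odd $k\ge 5$ and all sufficiently large $n$, the value of $\vartheta(n,d,k)$ is $d^{2-2/(k-1)}\log n$, up to a factor polylogarithmic in $d$. Both the lower bound and the upper bound are new. The upper bound adapts the method by which Abasi, Bshouty and Mazzawi find a new term of a monotone DNF.

## 1 Introduction

We study how many independent sets are needed to cover the non-edges of a uniform hypergraph of bounded degree. Passing to the complement turns this into the clique covering problem of Rödl and Sales [RS22].

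### 1.1 Covering Non-Edges

A *$k$-graph* $H=(V,E)$ is a hypergraph whose edges all have size $k$. A set of vertices is *independent* if it contains no edge, and a *non-edge* is a $k$-set outside $E$. Let $\vartheta(H)$ be the least number of independent sets such that every non-edge is contained in one of them. Then $\vartheta(n,d,k)$ is the maximum of $\vartheta(H)$ over all $n$-vertex $k$-graphs of maximum degree at most $d$. Throughout, $k$ is a constant.

This quantity also has a meaning in exact learning. Suppose a learner has found the edges of $H$ in a hidden $k$-graph, and may ask whether a set contains an edge. Then $\vartheta(H)$ is the number of negative answers needed to certify that no edge has been missed.

### 1.2 Previous Results

For graphs, Alon [A86] proved the upper bound $O(d^2\log n)$. Eaton and Rödl [ER96] proved the lower bound $\Omega(d^2\log n/\log d)$ for large $n$.

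For $k\ge3$, Rödl and Sales [RS22] proved the upper bound $O(d^{k/2}\log n)$, by treating the $(k-1)$-sets of large degree separately. For large $n$ they proved the lower bound $\Omega(d^{k/(k-1)}\log n/\log d)$, and for even $k$ they raised its exponent to $2$. Thus the exponent is $3/2$ for $k=3$, and it was left open for every larger odd $k$.

In [ABM14], Abasi, Bshouty and Mazzawi construct assignments that falsify all the known terms of a monotone DNF and satisfy an unknown term. Their construction has three steps.

1. Frequent variables are few, so the frequent part of the unknown term is guessed.
2. The rest of the term meets few known terms, so a cover-free family, or a random set, handles it.
3. The known terms that are still satisfied are falsified afterwards, without touching the unknown term.

We follow this scheme, with sets of large degree in the role of frequent variables. To choose the set that is guessed we use the quantity $\deg(P)^{1/(k-|P|)}$. This choice is modeled on the discovery probabilities of Angluin and Chen [AC06].

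### 1.3 Our Results

Let $k\ge5$ be odd and let
$$\gamma=2-\frac{2}{k-1}.$$
For large $d$ and $n\ge d^3$, we prove that
$$\Omega\left(\frac{d^{\gamma}}{\log d}\log n\right)\le\vartheta(n,d,k)\le O\left(d^{\gamma}\log^2 d\,\log n+d^{2k+3}\right).$$
The additive term is absorbed once $\log n\ge d^{2k+2}$. It cannot simply be dropped, because we also prove $\vartheta(n,d,k)=\Omega(d^2)$.

The table lists the exponents of $d$ for large $n$.

| $k$ | Lower bound [RS22] | Upper bound [RS22] | Both bounds, this paper |
|---|---|---|---|
| $5$ | $5/4$ | $5/2$ | $3/2$ |
| $7$ | $7/6$ | $7/2$ | $5/3$ |
| odd $k\ge5$ | $k/(k-1)$ | $k/2$ | $2-2/(k-1)$ |

In particular, every odd uniformity has a smaller exponent than every even uniformity.

The cover is built by three algorithms. Algorithm I leaves only non-edges that consist of pieces of distant edges. Algorithm II covers those with three or more pieces by random sampling. For two pieces, a straightforward use of the same sampling loses a factor $d^{1/(k-1)}$. Algorithm III avoids this loss by aligning the pieces with a code of the kind found by Gargano, Körner and Vaccaro [GKV94].

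## 2 Definitions and Notations

We write $k=2h+1$, where $h\ge2$, and
$$D=d^{1/h},\qquad \tau=d^{1/(h+1)}.$$
Then $d^\gamma=d^2/D=D^{k-2}$ and $D^2\le d$. We assume that $d$ is large in terms of $k$. For the upper bound this loses nothing, since $\vartheta(n,d,k)$ is nondecreasing in $d$.

Fix a $k$-graph $H$ of maximum degree at most $d$. For a nonempty set $P$, let $\deg(P)$ be the number of edges that contain $P$. Let $\Gamma(P)$ be the set of vertices $v\notin P$ with $\deg(P\cup\{v\})\ge1$. A set is *large* if its size is between $h+1$ and $k-1$ and it is contained in an edge. The *load* of a large set $B$ is
$$\ell(B)=\max\left\{\deg(P)^{1/(k-|P|)} : P\subseteq B,\ |P|\ge h+1\right\}.$$

For $0<\eta\le1\le N$ we have
$$\sum_{j\le\eta M}\binom Mj N^j\le (N/\eta)^{\eta M}(1+\eta)^M\le (3N/\eta)^{\eta M}.\tag{1}$$

We also use the Local Lemma [EL75]. Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but at most $\Delta\ge1$ of the others. If $4p\Delta\le1$, then with positive probability none of them occurs.

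### 2.1 Random Sets and Repair

For sets $W_1,\dots,W_r\subseteq V$, define
$$\mathbf{Repair}(W_1,\dots,W_r)=\bigcup_{i=1}^r\{v\in W_i : \text{no edge inside } W_1\cup\dots\cup W_i \text{ contains } v\}.$$
This set is independent. Indeed, suppose it contains an edge. Assign to each vertex of the edge an index that admits it, and let $i$ be the largest of these indices. The edge lies inside $W_1\cup\dots\cup W_i$, so index $i$ admits none of its vertices, a contradiction.

Our random sets have a parameter $0<\varepsilon<1$. In a bound that displays the factor $O(\varepsilon)$, the hidden constant depends only on $k$. We fix $\varepsilon=\varepsilon(k)$ so that each failure probability of the form $O(\varepsilon)$ below is at most $1/40$. All other constants may depend on this choice.

Let $R(t)$ contain each vertex independently with probability $\varepsilon/t$. A random set $W$ is *$t$-thin outside $T$* if
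$$\Pr[P\subseteq W]\le O(\varepsilon)\max\left(t^{-|P|},1/d\right)$$
for every nonempty $P$ that is disjoint from $T$ and has $|P|<k$. The property is preserved when $t\ge 1$ decreases. It is also preserved under the union of at most $k$ independent random sets, as we see by summing over the ways to divide $P$ among them.

### 2.2 Difference Codes

Codes with the following property come from the capacity theorem of [GKV94]; see also Alon and Alweiss [AA20]. We need an explicit length, so we include a proof.

**Lemma 1.** *Let $G$ be a vector space over $\mathbb F_2$ with $N$ elements. For every $q\ge 2$ there are $q$ words in $G^M$, where $M=O(\log q+N^4)$, with the following property. For any two different words $\sigma,\sigma'$ and any $g\in G$, some coordinate $z$ satisfies $\sigma(z)+\sigma'(z)=g$.*

*Proof.* Write $G=\{g_1,\dots,g_N\}$. Put $a=\lceil\sqrt{\log_2q}\,\rceil$ and $o_j=(j,j^2)$. To each function $f:\mathbb Z^2\to\mathbb F_2$ supported on $\{1,\dots,a\}^2$, assign the word
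$$\sigma_f(z)=\sum_{j=1}^N f(z-o_j)\,g_j,\qquad z\in\{1,\dots,a+N^2\}^2.$$
There are at least $q$ such functions.

Let $f\ne f'$ and fix $i$. The linear function $\phi(x,y)=2ix-y$ satisfies $\phi(o_j)=i^2-(i-j)^2$. Choose a point $u$ that maximizes $\phi$ on the support of $f+f'$, and put $z=u+o_i$. For $j\neq i$ we have $\phi(z-o_j)>\phi(u)$, so $z-o_j$ is outside this support. Therefore $\sigma_f(z)+\sigma_{f'}(z)=g_i$. ∎

## 3 Lower Bounds

Both constructions in this section start from $\lfloor d/2\rfloor$ disjoint sets of size $h+1$, called *cores*. For every two cores we place one edge inside their union. An independent set then contains at most one core.

### 3.1 The Bound for Large $n$

**Theorem 2.** *For $n\ge d^3$ we have $\vartheta(n,d,k)=\Omega(d^\gamma\log n/\log d)$.*

*Proof.* Give each core $C$ its own set $X_C$ of $x=\lfloor(d/4)^{1/h}\rfloor$ new vertices. Add the edge $C\cup Y$ for every $h$-set $Y\subseteq X_C$.

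A *target* is a set $C\cup Y$ with $Y\subseteq X_C$ and $|Y|=h-1$. For each target $B$, add a new vertex $v_B$ and the edge $B\cup\{v_B\}$. The maximum degree is at most $d/2+\binom xh+\binom x{h-1}\le d$. The number of targets is
$$K=\lfloor d/2\rfloor\binom{x}{h-1}=\Theta(d^\gamma),$$
and there are at most $d^2$ vertices.

The union of two different targets contains either two cores, or a core $C$ together with $h$ vertices of $X_C$. Hence an independent set contains at most one target.

Let $H$ consist of $\lfloor n/d^2\rfloor$ disjoint copies of this hypergraph, together with isolated vertices. Take a cover $I_1,\dots,I_M$ of its non-edges by independent sets, and put $J(B)=\{j : B\subseteq I_j\}$. Within one copy the sets $J(B)$ are disjoint. So in each copy we can choose a target with $|J(B)|\le M/K$.

Let $B$ and $B'$ be the targets chosen in two different copies. The non-edge $B'\cup\{v_B\}$ lies in some $I_j$. This $I_j$ cannot contain $B$, so $J(B)\ne J(B')$. By (1),
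$$\lfloor n/d^2\rfloor\le(3K)^{M/K}.$$
Taking logarithms gives the result. ∎

### 3.2 A Quadratic Bound

The next construction attaches to each core a uniform version of the disjoint cliques used in the lower bound of [AC06].

**Theorem 3.** *For $n\ge d^2$ we have $\vartheta(n,d,k)=\Omega(d^2)$.*

*Proof.* Give each core $C$ its own $h$ groups of $x=\lfloor (d/2)^{1/h}/h\rfloor$ new vertices. Add the edge $C\cup Y$ for every $h$-set $Y$ of these vertices that is not a transversal of the groups. The maximum degree is at most $d/2+(hx)^h\le d$, and there are at most $d^2$ vertices.

The sets $C\cup Y$ in which $Y$ is a transversal are $\lfloor d/2\rfloor x^h=\Omega(d^2)$ non-edges. The union of two different transversals has more than $h$ vertices, two of which are in the same group. Since $h\ge2$, it contains an $h$-set that is not a transversal. So no independent set contains two of these non-edges. ∎

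## 4 Almost Optimal Coverings

This section proves the following.

**Theorem 4.** *For odd $k\ge5$,*
$$\vartheta(n,d,k)=O\left(d^\gamma\log^2d\,\log n+d^{2k+3}\right).$$

We start with a procedure that covers one large set. We then give Algorithms I–III and combine them.

### 4.1 Covering One Large Set

A pair of positive numbers $(t,m)$ is *admissible* if
$$t^{h+1}\ge d,\qquad mt\ge d,\qquad m^2\ge d.$$
A large set $S$ is a *source* for $(t,m)$ if
$$\deg(P)\le\min\left(m,t^{k-|P|}\right)\quad\text{for all } P\subseteq S \text{ with } |P|\ge h+1.$$
Every large subset of a source is a source.

> **Sample$(t,m)$**
>
> 1) For each source $S$, independently:
>
>    1.1) Make $S$ *active* with probability $\varepsilon\deg(S)/(dm)$.
>
>    1.2) If $S$ is active, let $W_S$ consist of $S$ and of each vertex of $\Gamma(S)$ independently with probability $\varepsilon/t$. Otherwise let $W_S=\emptyset$.
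>
> 2) Return $W=\bigcup_S W_S$.

Each source is active with probability at most $\varepsilon/d$. For sources $S\subseteq B$, we say that $S$ *plants* $B$ if $B\subseteq W_S$. This event has probability
$$\frac{\varepsilon\deg(S)}{dm}\left(\frac\varepsilon t\right)^{|B|-|S|}.\tag{2}$$

**Lemma 5.** *Let $(t,m)$ be admissible and let $W=\mathbf{Sample}(t,m)$. For every nonempty $P$,*
$$\Pr[P\subseteq W]\le\begin{cases}O(\varepsilon)/\min(m,t^{|P|})&\text{if }|P|\le h,\\ O(\varepsilon)/d&\text{if }|P|\ge h+1.\end{cases}\tag{3}$$
*Conditioned on the event that $S_0$ plants $B$, the same bounds hold for every $P$ disjoint from $B$, and $B\subseteq\mathbf{Repair}(W)$ with probability $1-O(\varepsilon)$.*

*Proof.* It is enough to prove (3) for $|P|\le h+1$. Put $F(Q)=\sum_S\Pr[Q\subseteq W_S]$. The sets $W_S$ are independent, also under the conditioning. Therefore
$$\Pr[P\subseteq W]\le\sum_{\pi}\prod_{Q\in\pi}F(Q),\tag{4}$$
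where $\pi$ runs over the partitions of $P$. We group the terms of $F(Q)$ by the set $K=S\cap Q$.

Suppose $K=\emptyset$. At most $2^kd$ sources $S$ have a given vertex of $Q$ in $\Gamma(S)$, so these terms sum to at most $O(\varepsilon)t^{-|Q|}$. The conditioning changes only the term of $S_0$, and that term is then at most $(\varepsilon/t)^{|Q|}$.

Suppose $K\neq\emptyset$. Since $\sum_{S\supseteq K}\deg(S)\le2^k\deg(K)$, these terms sum to at most
$$O(\varepsilon)\,\frac{\deg(K)}{dm}\,t^{-|Q\setminus K|}.$$
Here $\deg(K)/(dm)\le1/m$. If $|K|=h+1$ and some source contains $K$, then $\deg(K)\le m$, and the ratio is at most $1/d$.

Now expand (4) into a bounded number of products. A product in which every $K$ is empty is at most $O(\varepsilon)t^{-|P|}$. Every other product is at most $O(\varepsilon)/m$. This proves the first case of (3).

For $|P|=h+1$, each product is at most $O(\varepsilon)$ times one of the following:

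- $t^{-(h+1)}$, if every $K$ is empty;
- $1/d$, if some $K$ equals $P$;
- $1/(mt)$, if exactly one $K$ is nonempty and it is not $P$;
- $1/m^2$, if at least two are nonempty.

By admissibility, all four are at most $1/d$.

For the last claim, consider an edge $e$ that meets $B$, and put $P=e\setminus B$. At most $kd$ such edges have $|P|\ge h+1$. If $|P|\le h$, then $|e\cap B|\ge h+1$. Since $B$ is a source, at most $\min(m,t^{|P|})$ edges have this intersection with $B$. By (3), the expected number of edges inside $W$ that meet $B$ is $O(\varepsilon)$. ∎

We next choose the parameters and the part of $B$ that is guessed.

**Lemma 6.** *There is a list of $O(\log d)$ admissible pairs such that the following hold for every large set $B$.*

*(a) If $\ell(B)>\tau$, then for some listed pair with $m\ge\tau^h$, the set $B$ is a source and some $S\subseteq B$ plants it with probability $\Omega(D^{1-|B|})$.*

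*(b) If $|B|=k-1$, then for some listed pair with $t\ge D$, the set $B$ is a source and some $S\subseteq B$ plants it with probability $\Omega(d^{-\gamma})$.*

*Proof.* (a) Let $t$ be the least power of two with $t\ge\ell(B)$, and let $m=\min(d,t^h)$. This pair is admissible, $m\ge\tau^h$, and $B$ is a source. Let $S$ attain the maximum that defines $\ell(B)$, and put $b=|B|$. Then $\deg(S)\ge(t/2)^{k-|S|}$, so (2) is
$$\Omega\left(\frac{t^{k-b}}{d\min(d,t^h)}\right).$$
Since $1\le k-b\le h$, this expression is smallest at $t=D$, where it is $\Omega(D^{1-b})$.

(b) If $\ell(B)>D$, use (a). Otherwise put $t=D$, and let $S'$ be an $(h+1)$-subset of $B$ of largest degree.

If $\deg(S')>d/D$, let $m$ be the least power of two with $m\ge\deg(S')$, and take $S=S'$. Then (2) is $\Omega(d^{-1}D^{1-h})=\Omega(d^{-\gamma})$.

If $\deg(S')\le d/D$, let $m=d/D$ and take $S=B$. Then (2) is at least $\varepsilon D/d^2=\varepsilon d^{-\gamma}$.

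In both cases $m\ge d/D\ge\sqrt d$, so the pair is admissible. Also $B$ is a source, because $\ell(B)\le t$ and $\deg(S')\le m$.

All the powers of two used here are at most $2d$, so only $O(\log d)$ pairs occur. ∎

### 4.2 Reduction to Mixed Sets

Two vertices are *adjacent* if some edge contains both. Color $V$ greedily with at most $(kd)^2$ colors, so that different vertices at distance at most two get different colors. For a set $\kappa$ of colors, let $V_\kappa$ be the set of vertices with a color in $\kappa$. A *$\kappa$-edge* is an edge whose set of colors is $\kappa$. If $|\kappa|\le k$, then every edge inside $V_\kappa$ is a $\kappa$-edge.

No edge meets two different $\kappa$-edges $e$ and $e'$. Otherwise some vertex of $e$ is within distance two of the vertex of $e'$ of the same color, so these two vertices coincide. Every vertex of $e$ is then within distance two of every vertex of $e'$, and hence $e=e'$. In particular, the $\kappa$-edges are disjoint.

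Suppose each edge has a *label* of $\lambda\ge1$ bits. The labels will be chosen in Subsection 4.4. Let $T$ be a non-edge with color set $\kappa$. We call $T$ *mixed* if $|\kappa|=k$, every vertex of $T$ lies in a $\kappa$-edge, and all these edges have the same label. The nonempty intersections of $T$ with $\kappa$-edges are its *pieces*. A mixed set has at least two pieces, and no edge meets two of them.

> **Algorithm I**
>
> For each nonempty set $\kappa$ of at most $k$ colors:
>
> 1) For each $a\in\kappa$, output $V_\kappa$ after removing the vertex of color $a$ from every $\kappa$-edge.
>
> 2) For each $a,a'\in\kappa$ and $j\le\lambda$, output $V_\kappa$ after removing one vertex from every $\kappa$-edge. This vertex has color $a$ if bit $j$ of the label is $1$, and color $a'$ otherwise.

**Lemma 7.** *Algorithm I outputs $O(d^{2k}\lambda)$ independent sets. They cover every non-edge that is not mixed.*

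*Proof.* The count and the independence are immediate. Let $T$ be a non-edge that is not mixed, and let $\kappa$ be its color set. If $|\kappa|<k$, then there are no $\kappa$-edges, and step 1 outputs $V_\kappa\supseteq T$.

Now let $|\kappa|=k$. If the vertex of $T$ of color $a$ lies in no $\kappa$-edge, then step 1 covers $T$. Otherwise two vertices of $T$, of colors $a$ and $a'$, lie in $\kappa$-edges whose labels have $0$ and $1$, respectively, in some bit $j$. Then step 2 covers $T$. ∎

### 4.3 The Case of Three or More Pieces

**Lemma 8.** *For any labels, the mixed sets with at least three pieces can be covered by $O(d^\gamma\log d\log n)$ independent sets.*

*Proof.* We construct a list of $O(\log d)$ distributions on independent sets. For each such mixed set $T$, one of them will cover $T$ with probability $\Omega(d^{-\gamma})$. **Algorithm II** takes $O(d^\gamma\log n)$ samples from each distribution. A union bound over at most $n^k$ sets $T$ then proves the lemma.

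Let the pieces be $T_1,\dots,T_r$, with sizes $b_1\ge\dots\ge b_r$ and $r\ge3$. Only $b_1$ can exceed $h$. We use $\mathbf{Repair}(W_1,\dots,W_r)$, where the $W_i$ are chosen independently as follows.

- If $b_i\le h$, let $W_i=R(t_i)$, where $t_i=d^{1/(k-b_i)}\le\tau$.
- If $b_1>h$ and $\ell(T_1)\le\tau$, let $W_1=R(\tau)$.
- If $b_1>h$ and $\ell(T_1)>\tau$, let $W_1=\mathbf{Sample}(t,m)$, with the pair from Lemma 6(a).

Let $\mathcal E_i$ be the event $T_i\subseteq W_i$ in the first two cases. In the third case, let it be the event that the source from Lemma 6(a) plants $T_1$.

Condition on all the events $\mathcal E_i$. We show that $T$ survives the repair with probability $1-O(\varepsilon)$.

Suppose $b_1>h$. In the third case, $T_1$ survives with this probability by Lemma 5. In the second case, $\deg(P)\le\tau^{k-|P|}$ for every nonempty $P\subseteq T_1$. So the expected number of edges inside $W_1$ that meet $T_1$ is $O(\varepsilon)$. In both cases $W_1$ is $\tau$-thin outside $T$. For **Sample** this follows from (3), since $t\ge\tau$ and $m\ge\tau^h$.

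Suppose $b_i\le h$. By the order of the pieces, $W_1\cup\dots\cup W_i$ is $t_i$-thin outside $T$. At most $kd$ edges meet $T_i$, and each has at least $k-b_i$ vertices outside $T$. Each is therefore inside $W_1\cup\dots\cup W_i$ with probability at most $O(\varepsilon)/d$. So $T_i$ survives with probability $1-O(\varepsilon)$.

It remains to estimate $\prod_i\Pr[\mathcal E_i]$. A piece of size $b>h$ contributes $\Omega(d^{-(2b-2)/(2h)})$, by Lemma 6(a) or by the inequality $\tau^{-b}\ge D^{1-b}$. A piece of size $b\le h$ contributes $\Omega(d^{-b/(k-b)})$, and
$$\frac b{k-b}\le\frac{2b-1}{2h},$$
because $(2b-1)(k-b)-2hb=(b-1)(k-2b)\ge0$. If $b_1>h$ or $r\ge4$, the exponents therefore sum to at most $(2k-4)/(2h)=\gamma$.

If $r=3$ and $b_1\le h$, then by convexity the sum of the exponents $b_i/(k-b_i)$ is largest for the sizes $(h,h,1)$. It is at most
$$\frac{2h}{h+1}+\frac1{2h},$$
which is at most $\gamma$ when $h\ge3$.

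This leaves $k=5$ with the sizes $(2,2,1)$, where $\gamma=3/2$. For this case we add two distributions.

First suppose one of the pairs, say $T_2$, has degree at most $d^{7/8}$. Replace $t_2$ by $d^{7/24}$, keeping $t_1=d^{1/3}$ and $t_3=d^{1/4}$. Then $t_1\ge t_2\ge t_3$, $\deg(T_2)\le t_2^3$ and $d\le t_2^4$. So the survival argument still applies. The exponents sum to $2/3+7/12+1/4=3/2$.

Now suppose both pairs have degree greater than $d^{7/8}$. Choose each pair of such degree independently with probability $\varepsilon d^{-5/8}$, and let $W$ be the union of the chosen pairs. Use $\mathbf{Repair}(W,W')$ with $W'=R(d^{1/4})$. With probability $\varepsilon^3d^{-3/2}$, both $T_1$ and $T_2$ are chosen and $T_3\subseteq W'$. Condition on this event.

A vertex lies in at most $4d^{1/8}$ of these pairs. So a nonempty set $P$ disjoint from $T$ lies in $W$ with probability at most $O(\varepsilon)d^{-1/2}$. If $|P|\ge3$, two pairs are needed, and the probability is at most $O(\varepsilon)/d$. Hence $T_1$ and $T_2$ survive with probability $1-O(\varepsilon)$. These bounds also make $W$ a $d^{1/4}$-thin set outside $T$, so the same holds for $T_3$. ∎

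### 4.4 The Case of Two Pieces

A *split* $\alpha$ is a partition of an edge $e_\alpha$ into a large set $B_\alpha$ and a nonempty set $A_\alpha$. Thus $|A_\alpha|\le h$. Fix a $(k-1)$-set $B_\alpha^+$ with $B_\alpha\subseteq B^+_\alpha\subseteq e_\alpha$.

Lemma 6(b) gives a listed pair $(t,m)$ with $t\ge D$, which we call the *class* of $\alpha$. It also gives a source $S_\alpha\subseteq e_\alpha$, the *owner* of $\alpha$, that plants $B_\alpha^+$ with probability at least
$$\mu=cD/d^2=c\,d^{-\gamma}.$$
Here $c$ is a constant with $0<c\le\varepsilon$.

Let $N$ be the least power of two greater than $2^kd$, and let $G$ be a vector space over $\mathbb F_2$ with $N$ elements. A source owns at most $2^kd$ splits. So we can give each split a nonzero *offset* $g_\alpha\in G$ in such a way that splits with the same owner have different offsets.

By Lemma 1, we can give each large set $S$ its own word $\sigma_S\in G^M$, where $M=O(\log n+d^4)$. Let $L$ be the least integer such that
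$$\nu:=LN\mu\ge400k\ln d.$$
Since $d$ is large, $N\mu\le1/2$. Also $LN=O(d^\gamma\log d)$.

The following algorithm is run once for each class, with the sources and the splits of that class.

> **Algorithm III**
>
> 1) Give each source $S$ a *table* of independent *cells* $(i,\beta)$, where $1\le i\le L$ and $\beta\in G$. Cell $(i,\beta)$ holds a copy $W_S(i,\beta)$ of the random set $W_S$ from **Sample**$(t,m)$.
>
> 2) In each cell in which $S_\alpha$ plants $B_\alpha^+$, toss an independent coin to decide whether the cell is *marked* for $\alpha$. Choose the bias so that each cell of $S_\alpha$ is marked for $\alpha$ with probability exactly $\mu$.
>
> 3) For each coordinate $z$, each $i\le L$ and each $\beta\in G$, put
> $$W=\bigcup_S W_S(i,\beta+\sigma_S(z)),$$
> $$Z=\bigcup\{A_\alpha : \text{cell } (i,\beta+\sigma_{S_\alpha}(z)+g_\alpha)\text{ of }S_\alpha\text{ is marked for }\alpha\},$$
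> and output $I(z,i,\beta)=\mathbf{Repair}(W,Z)$.

The same tables are used for all coordinates $z$. A cell $(i,\beta)$ marked for $\alpha$ *succeeds at $z$* if
$$B_\alpha\subseteq I(z,i,\beta+\sigma_{S_\alpha}(z))\quad\text{and}\quad A_\alpha\subseteq I(z,i,\beta+\sigma_{S_\alpha}(z)+g_\alpha).\tag{5}$$

**Lemma 9.** *Fix $\alpha$, $z$ and a cell $(i,\beta)$ of $S_\alpha$. Conditioned on being marked for $\alpha$, the cell succeeds at $z$ with probability at least $19/20$.*

*Proof.* Consider the first output in (5). Its set $W$ is distributed as **Sample**$(t,m)$, conditioned on $S_\alpha$ planting $B_\alpha^+$. Since $\mathbf{Repair}(W)\subseteq\mathbf{Repair}(W,Z)$, Lemma 5 shows that the first inclusion fails with probability $O(\varepsilon)$.

Now consider the sets $W$ and $Z$ of the second output. The offsets at any one owner are distinct and nonzero. Hence the cells read for $W$ and the cells read for the various splits are all different. The conditioning concerns only the cell read for $\alpha$.

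It follows that $W$ is an unconditioned copy of **Sample**$(t,m)$ and that $A_\alpha\subseteq Z$. Every other split $\alpha'$ of the class contributes $A_{\alpha'}$ to $Z$ with probability $\mu$. These contributions are independent of each other and of $W$.

At most $kd$ edges meet $A_\alpha$. Each contains an $(h+1)$-set $P$ disjoint from $A_\alpha$, so it is enough to show
$$\Pr[P\subseteq W\cup Z]\le O(\varepsilon)/d.$$
The expected number of contributing splits $\alpha'$ for which $A_{\alpha'}$ meets $P$ is at most $(h+1)2^kd\mu\le O(\varepsilon)D/d$. We distinguish three cases by the number of such splits.

- *There is none.* Then $P\subseteq W$, which has probability at most $O(\varepsilon)/d$ by (3).
- *There is exactly one.* It covers at most $h$ vertices, so $W$ must meet $P$. Since $t\ge D$ and $m\ge\sqrt d\ge D$, the set $W$ meets $P$ with probability at most $O(\varepsilon)/D$. By independence, this case has probability at most $O(\varepsilon)/d$.
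- *There are at least two.* This has probability at most $O(\varepsilon)D^2/d^2\le O(\varepsilon)/d$.

So the second inclusion also fails with probability $O(\varepsilon)$. ∎

Let $U_\alpha$ be the set of cells $(i,\beta)$ that are marked for $\alpha$ while no other cell with the same $i$ is. A coordinate $z$ is *good* for $\alpha$ if more than half of the cells of $U_\alpha$ succeed at $z$. Otherwise it is *bad*. Put $\eta=d^{-3k}$.

**Lemma 10.** *The tables and marks can be chosen so that every split has at most $\eta M$ bad coordinates.*

*Proof.* Fix $\alpha$ and $z$. Different values of $i$ use independent cells. So $|U_\alpha|$ is a sum of independent indicators, with mean $\nu(1-\mu)^{N-1}\ge\nu/2$.

Let $Y$ be the number of values of $i$ for which some cell marked for $\alpha$ does not succeed at $z$. This is also a sum of independent indicators, and by Lemma 9 its mean is at most $\nu/20$. If $|U_\alpha|>\nu/4$ and $Y<\nu/10$, then $z$ is good. By the Chernoff bounds,
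$$\Pr[z\text{ is bad for }\alpha]\le\exp(-\nu/16)+\exp(-\nu/60)\le\eta^2.$$

Let $\mathcal F_\alpha$ be the event that $\alpha$ has more than $\eta M$ bad coordinates. Markov's inequality gives $\Pr[\mathcal F_\alpha]\le\eta$.

The table of a source $S$, with its marks, contributes only vertices of edges that contain $S$. The event $\mathcal F_\alpha$ depends only on the marks for $\alpha$ and on the contributions to edges that meet $e_\alpha$. So it is determined by the tables of sources that lie in edges within distance two of $e_\alpha$ in the line graph of $H$.

The line graph has maximum degree at most $kd$. Hence $\mathcal F_\alpha$ is mutually independent of all but $O(d^5)$ of the other events. Since $\eta\le d^{-15}$ and $d$ is large, the Local Lemma applies. ∎

Fix such a choice for every class. We can now define the labels. The *record* of a split $\alpha$ consists of

1. its class and its offset $g_\alpha$;
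2. the set $U_\alpha$;
3. the set of pairs $(z,\sigma_{S_\alpha}(z))$ for which $z$ is bad for $\alpha$.

The label of an edge lists the records of its splits, ordered by the color sets of the $B_\alpha$. By (1), the third item takes at most $(3N/\eta)^{\eta M}$ values. The labels can therefore be encoded with
$$\lambda=O\left(LN+\eta M\log(3N/\eta)\right)=O\left(d^3+d^{-2k}\log n\right)\tag{6}$$
bits.

**Lemma 11.** *With these labels, Algorithm III covers every mixed set with two pieces.*

*Proof.* Since $k$ is odd, one of the two pieces is large. So the mixed set has the form $B_\alpha\cup A_{\alpha'}$, where $e_\alpha$ and $e_{\alpha'}$ are different $\kappa$-edges with the same label, and $B_\alpha$ and $B_{\alpha'}$ have the same colors. Thus $\alpha$ and $\alpha'$ have the same record. In particular they have the same class. Write $g$ for their common offset and $U$ for their common set of cells.

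The owners $S=S_\alpha$ and $S'=S_{\alpha'}$ lie in disjoint edges, so they are different. By Lemma 1, some coordinate $z$ satisfies
$$\sigma_S(z)+\sigma_{S'}(z)=g\ne0.$$
If $z$ were bad for either split, the third item of the common record would give $\sigma_S(z)=\sigma_{S'}(z)$. So $z$ is good for both.

Consequently some $(i,\beta)\in U$ succeeds at $z$ for both splits. By (5),
$$B_\alpha\subseteq I(z,i,\beta+\sigma_S(z))\quad\text{and}\quad A_{\alpha'}\subseteq I(z,i,\beta+\sigma_{S'}(z)+g).$$
These two outputs are the same set. ∎

*Proof of Theorem 4.* By Lemmas 7, 8 and 11, the three algorithms together cover all the non-edges. By (6), Algorithm I outputs $O(d^{2k+3}+\log n)$ sets. Algorithm II outputs $O(d^\gamma\log d\log n)$ sets. Over all classes, Algorithm III outputs
$$O(\log d)\cdot MLN=O\left(d^\gamma\log^2d\,(\log n+d^4)\right)$$
sets. Adding the three bounds proves the theorem. ∎

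## 5 Conclusion and Open Problems

For every odd $k\ge5$, the coefficient of $\log n$ in $\vartheta(n,d,k)$ is $d^{2-2/(k-1)+o(1)}$. Together with the result of Rödl and Sales for $k=3$, this gives the exponent for all odd uniformities.

Our bounds on this coefficient differ by a factor $O(\log^3d)$, and we have not determined the correct power of the logarithm. We also do not know the smallest additive term for which Theorem 4 holds. Theorem 3 shows that it must be at least of order $d^2$.
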